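# ONE INEQUALITY SUFFICES: A SHORT PROOF OF THE CORRECTION GUARANTEE FOR MULTI-LABEL CLASSIFICATION WITH NOISY LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combinatorial correction (CCMLN) repairs a noisy label set by comparing its score with the score of a predicted label set. Its main theorem bounds the probability of a wrong decision under a Tsybakov condition. The existing proof uses one chain of probability estimates for flipped labels and another for accepted labels, and the second chain needs an expansion of the reciprocal threshold. In this paper, we derive both cases from one deterministic inequality at the correct label set. Each case then takes one line. The resulting bound is explicit and needs no smallness assumption on the estimation error or the threshold error. We also make precise how the case distinction and the hidden constant in the original statement must be read, and give counterexamples to stronger readings.

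## 1 INTRODUCTION

In multi-label classification with noisy labels, an instance carries several labels, some of which may be wrong. Label correction asks a trained model whether to keep the observed labels or to replace them by its own prediction. Since the model has seen only noisy data, such a decision needs a guarantee.

Zheng et al. (2020) gave a guarantee for a likelihood ratio test on single labels. The CCMLN paper (Anonymous, n.d.), which we call *the source*, extends it to label sets, with a score that includes the dependence between labels. Xia et al. (2023) present the same approach under the name holistic label correction. Theorem 1 of the source says that the test rarely errs, unless the correct label set is neither the observed one nor the predicted one.

Its proof raises three questions. First, do flipping and accepting need separate analyses? Second, must an inexact threshold be handled by a perturbation expansion? Third, can these steps be removed without weakening the result?

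The first answer is that both kinds of mistake have one cause: *the correct label set received a low estimated score*. A single lower bound on that score therefore serves both cases. The second answer is that the test can be substituted directly into the definition of the ideal threshold. The threshold error then enters linearly, and there is nothing to expand. The third answer is that nothing is lost. We obtain the guarantee without the source's upper bounds on the estimation error, and we recover its explicit constants under the score bound that its proof uses.

The general strategy of confining mistakes to a region of small margin comes from the earlier works. Our contribution is a shorter way to carry it out. The complete proof is in Appendix B.1 and invokes no outside result.

## 2 PRELIMINARIES

**Problem statement.** An instance $\boldsymbol x$ has a clean label set $\boldsymbol y\subseteq\{l_1,\dots,l_q\}$ and a noisy label set $\bar{\boldsymbol y}$, with $|\bar{\boldsymbol y}|=|\boldsymbol y|$. All label sets considered have at most $m$ elements. We suppress the argument $\boldsymbol x$ and write $p_i=\mathbb P(l_i\in\boldsymbol y\mid\boldsymbol x)$ and $\bar p_i=\mathbb P(l_i\in\bar{\boldsymbol y}\mid\boldsymbol x)$.

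The noise is class-dependent: a clean label $l_i$ becomes $l_j$ with probability $T_{ij}$, whatever the instance. Since sizes are preserved, each noisy label comes from exactly one clean label. Hence
$$\bar p_j=\sum_i T_{ij}\,p_i. \tag{1}$$
This is the sense in which the source's proofs use $T$ (its Eqs. (11), (17) and (28)). We need nothing else about the noise.

**Scores.** The clean combinatorial score of a label set $\boldsymbol z$ is $S_{\boldsymbol z}=S^f_{\boldsymbol z}+S^l_{\boldsymbol z}$, where
$$S^f_{\boldsymbol z}=\sum_{l_i\in\boldsymbol z}p_i,\qquad S^l_{\boldsymbol z}=\sum_{l_i,l_j\in\boldsymbol z}\tfrac12\big[\mathbb P(l_j\mid l_i,\boldsymbol x)+\mathbb P(l_i\mid l_j,\boldsymbol x)\big].$$
The same formulas define $\bar S^f,\bar S^l,\bar S$ from the noisy probabilities, and $\hat S^f,\hat S^l,\hat S$ from the model's estimates of the noisy probabilities. The source writes $\hat{\bar S}$ for our $\hat S$. Our proof is the same whether the pairs are ordered or unordered, and whether or not $i=j$ is allowed.

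Let $M$ be any uniform upper bound on $\hat S$. Estimated probabilities lie in $[0,1]$, so $M=m+m^2$ always works.

## 3 PROPOSED ANALYSIS

### 3.1 The Correction Rule and Its Thresholds

**Combinatorial correction.** Let $\boldsymbol y^*$ consist of the $|\bar{\boldsymbol y}|$ labels with the largest estimated probabilities. Given a threshold $\hat\delta$, CCMLN distinguishes two events:
$$F_1=\{\hat S_{\bar{\boldsymbol y}}\le\hat\delta\,\hat S_{\boldsymbol y^*}\},\qquad F_2=\{\hat S_{\bar{\boldsymbol y}}>\hat\delta\,\hat S_{\boldsymbol y^*}\}.$$
On $F_1$ the labels are *flipped*, and $\bar{\boldsymbol y}_{new}=\boldsymbol y^*$. On $F_2$ they are *accepted*, and $\bar{\boldsymbol y}_{new}=\bar{\boldsymbol y}$.

The correct label set $\boldsymbol a=h^*(\boldsymbol x)$ is the maximizer of $S^f_{\boldsymbol z}$, and $\boldsymbol b$ is the runner-up. Put
$$\Delta=S_{\boldsymbol a}-S_{\boldsymbol b},\qquad \Psi=\mathbb P[\boldsymbol a\notin\{\boldsymbol y^*,\bar{\boldsymbol y}\}].$$

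**Errors and ideal thresholds.** As in the source, let $\tau=\min_iT_{ii}$ and
$$\epsilon=\sup_{\boldsymbol x,\boldsymbol z}\max\big\{|\hat S^f_{\boldsymbol z}-\bar S^f_{\boldsymbol z}|,\ |\hat S^l_{\boldsymbol z}-\bar S^l_{\boldsymbol z}|,\ |\bar S^l_{\boldsymbol z}-S^l_{\boldsymbol z}|\big\}.$$
Both of its ideal thresholds are built from one benchmark,
$$B_{\boldsymbol z}=\tau S_{\boldsymbol b}+N_{\boldsymbol z},\qquad\text{where}\quad N_{\boldsymbol z}=\sum_{l_j\in\boldsymbol z}\sum_{i\ne j}T_{ij}\,p_i.$$
With extrema taken over the examples $(\boldsymbol x,\bar{\boldsymbol y})$, the thresholds and their errors are
$$\delta_1=\inf\frac{B_{\bar{\boldsymbol y}}}{\hat S_{\boldsymbol y^*}},\qquad \delta_2=\sup\frac{\hat S_{\bar{\boldsymbol y}}}{B_{\boldsymbol y^*}},\qquad \rho_k=|\hat\delta-\delta_k|. \tag{2}$$
The quantities by which the source divides are understood to be positive and finite. They are $\tau$ and $\hat S_{\boldsymbol y^*}$, and in the second case also $B_{\boldsymbol y^*}$ and $\delta_2$.

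### 3.2 Theoretical Insights

**Definition 1 (Combinatorial Tsybakov condition; Definition 2 of the source).** *There are $C_2,\lambda_2>0$ and $t_0\in(0,m]$ such that $\mathbb P[\Delta\le t]\le C_2t^{\lambda_2}$ for $0\le t\le t_0$.*

**Theorem 1.** *Assume the combinatorial Tsybakov condition. Put*
$$\eta_1=\rho_1,\qquad \eta_2=\frac{\rho_2}{\delta_2},\qquad r_k=\frac{3\epsilon+M\eta_k}{\tau},\qquad K=\max\big\{1,\ t_0^{-1}C_2^{-1/\lambda_2}\big\}.$$
*For flipped labels $(k=1)$ and for accepted labels $(k=2)$,*
$$\mathbb P[\bar{\boldsymbol y}_{new}\ne h^*(\boldsymbol x),\,F_k]\le C_2(Kr_k)^{\lambda_2}+\Psi, \tag{3}$$
*and $K$ may be replaced by $1$ when $r_k\le t_0$. Consequently,*
$$\mathbb P[\bar{\boldsymbol y}_{new}=h^*(\boldsymbol x),\,F_k]\ge\mathbb P[F_k]-C_2\big[O(\max(\epsilon,\rho_k))\big]^{\lambda_2}-\Psi. \tag{4}$$

Appendix B.1 contains the proof.

**Remark 1 (Relation to the original statement).** The source opens case $k$ by supposing that the labels are flipped, or accepted, and prints (4) with $1$ in place of $\mathbb P[F_k]$. Theorem 1 covers each of the following readings.

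- If the statement abbreviates a bound on the error event, which is what the source's proof estimates in its Eqs. (5) and (13), then it is (3).
- If the supposition is the hypothesis $\mathbb P[F_k]=1$, then (4) is exactly the printed inequality.
- If all probabilities, including those in Definition 1 and in $\Psi$, are conditional on $F_k$, then the printed inequality again follows. Our proof establishes an inclusion of events, which is equally valid under the conditional law.

The supposition cannot be dropped. With unconditional probabilities and $\mathbb P[F_k]<1$, the printed inequality is false in general (Example 1 in Appendix A).

The source's proof also contains explicit constants. It obtains them by bounding the estimated scores by $m$ (its Eqs. (11) and (20)). The pair term can violate this bound, but whenever the bound holds we recover the same constants.

**Corollary 1.** *Assume the combinatorial Tsybakov condition and $\hat S_{\bar{\boldsymbol y}},\hat S_{\boldsymbol y^*}\le m$. Put*
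$$s_1=\frac{3\epsilon+m\rho_1}{\tau},\qquad s_2=\frac{3\epsilon}{\tau}+\frac{m(\rho_2+\rho_2^2)}{\delta_2^2\,\tau}.$$
*If $s_k\le t_0$, which is precisely the source's assumption on $\epsilon$ in case $k$, then*
$$\mathbb P[\bar{\boldsymbol y}_{new}\ne h^*(\boldsymbol x),\,F_k]\le C_2s_k^{\lambda_2}+\Psi.$$

Appendix B.2 contains the proof.

## 4 DISCUSSION

### 4.1 Comparison with Existing Proofs

**Compared with the source.** The proof in the source occupies its Eqs. (5)–(21). Three of its steps disappear here.

1. *The second estimation chain.* The source passes from estimated to clean scores once for $\bar{\boldsymbol y}$ and again for $\boldsymbol y^*$. We do so once, for $\boldsymbol a$, before looking at the test.
2. *The comparison of two orderings.* The source passes from $S^f_{\boldsymbol a}>S^f_{\boldsymbol b}$ to $S_{\boldsymbol a}\ge S_{\boldsymbol b}$ in order to trap the margin on both sides. Definition 1 is one-sided, so an upper bound on $\Delta$ is enough.
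3. *The expansion of the reciprocal threshold.* The source replaces $1/\hat\delta$ by $1/\delta_2$ at a cost of $\rho_2/(\delta_2(\delta_2-\rho_2))$, which requires $\rho_2<\delta_2$. It then replaces this cost by $(\rho_2+\rho_2^2)/\delta_2^2$. For $0<\rho_2<\delta_2$, the second expression bounds the first only when $\delta_2-\rho_2\ge1$. We never divide by $\hat\delta$, so neither restriction arises.

**Compared with the single-label analysis.** The source credits its technique to Theorem 3 of Zheng et al. (2020). That theorem also has a quadratic threshold term in its hypotheses, and it requires the threshold error to be at most the ideal threshold. Our argument applies to that setting on taking singleton label sets and deleting the pair scores, and it needs neither hypothesis.

### 4.2 More Analyses and Justifications

**Role of label dependence.** The key inequality uses only that $S^l$ is nonnegative and is estimated to within $2\epsilon$. If the pair scores are deleted, the same proof gives the guarantee for instance-label dependence alone, with $\epsilon$ in place of $3\epsilon$ and $M=m$.

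**Analysis of the hidden constant.** When $r_k\le t_0$, the constant in (4) depends only on $m$ and $\tau$, and on $\delta_2$ in the second case. The same holds throughout the range of Corollary 1. In general the constant also involves $K$. Some dependence on the Tsybakov constants is unavoidable once scores exceed $m$, even under the source's assumption on $\epsilon$ (Example 2 in Appendix A).

## 5 CONCLUSION

We have reduced the guarantee for combinatorial correction to one lower bound on the estimated score of the correct label set. A wrong flip and a wrong acceptance each give an upper bound on that score, and hence on the margin. One application of the Tsybakov condition completes the proof.

## REFERENCES

Anonymous. CCMLN: Combinatorial correction for multi-label classification with noisy labels. Manuscript under double-blind review, n.d.

Jean-Yves Audibert and Alexandre B. Tsybakov. Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35(2):608–633, 2007.

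Enno Mammen and Alexandre B. Tsybakov. Smooth discrimination analysis. *The Annals of Statistics*, 27(6):1808–1829, 1999.

Alexandre B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *The Annals of Statistics*, 32(1):135–166, 2004.

Xiaobo Xia, Jiankang Deng, Wei Bao, Yuxuan Du, Bo Han, Shiguang Shan, and Tongliang Liu. Holistic label correction for noisy multi-label classification. In *ICCV*, pp. 1483–1493, 2023.

Songzhu Zheng, Pengxiang Wu, Aman Goswami, Mayank Goswami, Dimitris Metaxas, and Chao Chen. Error-bounded correction of noisy labels. In *ICML*, pp. 11447–11457, 2020. arXiv:2011.10077.

# Appendix

## A SUPPLEMENTARY THEORETICAL RESULTS

The two examples below justify the form of Theorem 1 and play no part in its proof. Each has a single instance. Label sets range over the sets of size $m$, and $S^l$ sums over unordered pairs of distinct labels.

**Example 1 (The term $\mathbb P[F_k]$ cannot be replaced by $1$).** Take $q=3$, $m=1$ and $p=(0.5,0.4,0.1)$. Let $T_{11}=0.8$, $T_{12}=0.2$ and $T_{22}=T_{33}=1$, so that $\bar p=(0.4,0.5,0.1)$. Let the model output $\bar p$ exactly. Then
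$$\epsilon=0,\quad \tau=0.8,\quad \boldsymbol a=\{l_1\},\quad \boldsymbol b=\boldsymbol y^*=\{l_2\},\quad \Delta=0.1,\quad \Psi=0.6.$$
Definition 1 holds with $t_0=0.05$. For the three singletons, $B$ takes the values $0.32,\,0.42,\,0.32$, and the ratio $\hat S_{\bar{\boldsymbol y}}/\hat S_{\boldsymbol y^*}$ takes the values $0.8,\,1,\,0.2$. Thus $\delta_1=0.64$ and $\delta_2=25/21$.

In case $k$, choose $\hat\delta=\delta_k$. Then $\rho_k=0$, the source's assumption on $\epsilon$ holds, and its printed lower bound equals $0.4$.

For $k=1$, only $\{l_3\}$ is flipped, and it becomes the wrong set $\{l_2\}$. The probability of a correct flip is therefore $0$, both jointly and conditionally on $F_1$. For $k=2$, nothing is accepted, so the joint probability is again $0$.

**Example 2 (The hidden constant cannot always be independent of $C_2$).** Take $q=6$, $m=3$ and $T=I$. The label set is $A=\{l_1,l_2,l_3\}$ with probability $0.51$, and $A'=\{l_4,l_5,l_6\}$ otherwise. The model has exact pair probabilities, but it assigns $0.49$ to each label of $A$ and $0.51$ to each label of $A'$.

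Then $\boldsymbol a=A$ and $\boldsymbol y^*=A'$, while $\boldsymbol b$ has two labels from $A$ and one from $A'$. We get
$$\epsilon=0.06,\quad S_{\boldsymbol a}=\hat S_{A'}=4.53,\quad \hat S_A=4.47,\quad S_{\boldsymbol b}=2.51,\quad \Psi=0.49.$$
Since $\Delta=2.02$, Definition 1 holds with $t_0=2$, $\lambda_2=1$ and *every* $C_2>0$.

Choose $\hat\delta=1$. Then $\rho_1=2.02/4.53<0.45$, so the source's assumption $3\epsilon+m\rho_1\le t_0\tau$ holds. Every example lies in $F_1$ and receives the wrong set $A'$. An error bound $C_2\,c\max(\epsilon,\rho_1)+\Psi$ would therefore force $0.51\le0.45\,c\,C_2$. No constant $c$ satisfies this for all $C_2>0$.

## B PROOFS OF THEORETICAL RESULTS

### B.1 Proof of Theorem 1

By (1), $\bar S^f_{\boldsymbol a}=\sum_{l_j\in\boldsymbol a}T_{jj}p_j+N_{\boldsymbol a}\ge\tau S^f_{\boldsymbol a}+N_{\boldsymbol a}$. Also $S^l_{\boldsymbol a}\ge\tau S^l_{\boldsymbol a}$, since $\tau\le1$. The definition of $\epsilon$ now gives
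$$\hat S_{\boldsymbol a}+3\epsilon\ \ge\ \bar S^f_{\boldsymbol a}+S^l_{\boldsymbol a}\ \ge\ \tau S_{\boldsymbol a}+N_{\boldsymbol a}\ =\ B_{\boldsymbol a}+\tau\Delta. \tag{5}$$

Consider an example with $\boldsymbol a\in\{\boldsymbol y^*,\bar{\boldsymbol y}\}$ and $\bar{\boldsymbol y}_{new}\ne\boldsymbol a$. Then $\boldsymbol a$ is the candidate that the test rejected. By (2) and the definition of $F_k$,
$$
\begin{aligned}
&\text{on }F_1:\quad \boldsymbol a=\bar{\boldsymbol y},&&\hat S_{\boldsymbol a}-B_{\boldsymbol a}\le\hat S_{\bar{\boldsymbol y}}-\delta_1\hat S_{\boldsymbol y^*}\le(\hat\delta-\delta_1)\,\hat S_{\boldsymbol y^*};\\
&\text{on }F_2:\quad \boldsymbol a=\boldsymbol y^*,&&\hat S_{\boldsymbol a}-B_{\boldsymbol a}\le\hat S_{\boldsymbol y^*}-\hat S_{\bar{\boldsymbol y}}/\delta_2\le(1-\hat\delta/\delta_2)\,\hat S_{\boldsymbol y^*}.
\end{aligned}
$$
In either case, (5) yields
$$\tau\Delta\le3\epsilon+\eta_k\hat S_{\boldsymbol y^*}\le\tau r_k. \tag{6}$$

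Hence $\{\bar{\boldsymbol y}_{new}\ne\boldsymbol a\}\cap F_k\subseteq\{\Delta\le r_k\}\cup\{\boldsymbol a\notin\{\boldsymbol y^*,\bar{\boldsymbol y}\}\}$. If $r_k\le t_0$, Definition 1 bounds the probability of this union by $C_2r_k^{\lambda_2}+\Psi$. If $r_k>t_0$, then $C_2(Kr_k)^{\lambda_2}\ge1$ and (3) is trivial. This proves (3). Subtracting it from $\mathbb P[F_k]$ gives (4). ∎

### B.2 Proof of Corollary 1

We reuse the first inequality in (6). For $k=1$ it gives $\Delta\le s_1$ directly. For $k=2$, on $F_2$ we have
$$\delta_2\hat S_{\boldsymbol y^*}\le(\hat\delta+\rho_2)\hat S_{\boldsymbol y^*}\le\hat S_{\bar{\boldsymbol y}}+\rho_2\hat S_{\boldsymbol y^*}\le(1+\rho_2)\,m.$$
Thus $\eta_2\hat S_{\boldsymbol y^*}\le m(\rho_2+\rho_2^2)/\delta_2^2$, and $\Delta\le s_2$. The inclusion in Appendix B.1 therefore holds with $s_k$ in place of $r_k$. Applying Definition 1 at $t=s_k\le t_0$ finishes the proof. ∎

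## C RELATED LITERATURE

### C.1 Margin Conditions

The margin condition goes back to Mammen & Tsybakov (1999) and Tsybakov (2004). The principle that an accurate score estimate can cause a mistake only where the margin is small is standard for plug-in classifiers; see Audibert & Tsybakov (2007). Inequality (6) is an instance of this principle.

### C.2 Label Correction

Zheng et al. (2020) introduced the ratio test, its two ideal thresholds and the term $\Psi$, and connected the test to the margin condition. The combinatorial score and its Tsybakov condition come from the source; see also Xia et al. (2023). The ingredients of (5), namely the loss of $3\epsilon$ and the lower bound through $\tau$, already occur inside the source's two probability chains. We add their isolation as one pointwise inequality at the correct label set, the direct treatment of the threshold error, and the examples of Appendix A.
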